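# The Dwell Time Needed for Accelerated Feedback Optimization of Switched LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a continuous-time controller can steer an unknown, stable, switched linear plant to the minimizer of a smooth, strongly convex steady-state cost. Let $\kappa$ be the condition number, and let $\tau\ge1$ be the average dwell time in units of the plant's time constant. We prove that no smooth time-invariant controller started at rest, linear or nonlinear and of any order, has a dimension-free exponential rate above a constant multiple of $\min\{\kappa^{-1/2},\tau^{1/3}\kappa^{-2/3}\}$. Two modes suffice for this limit. An explicit linear controller attains it for all $\kappa$ and $\tau$ on square plants with output costs. There, Nesterov's rate is available to such controllers exactly when $\tau$ is at least of order $\sqrt\kappa$. For general plants and costs, and every fixed dwell time, the optimal rate is of order $\kappa^{-2/3}$. A hybrid controller achieves order $\kappa^{-1/2}/\ln\kappa$, and is therefore polynomially faster than every smooth time-invariant one.

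## 1 Introduction

We consider switched linear time-invariant (LTI) plants
$$\dot x=A_\sigma x+B_\sigma u+E_\sigma\omega,\qquad y=Cx+D\omega, \tag{1}$$
where $u\in\mathbb R^m$ is the input, $\omega$ is an unknown disturbance, and $\sigma$ selects one of finitely many modes. The modes share a steady-state map $y=Gu+H\omega$. The input is to be driven to the solution of
$$\min_u\ f(u):=\phi_u(u)+\phi_y(Gu+H\omega). \tag{2}$$
The controller knows $G$, but not the dynamics. In place of $\nabla f(u)$ it receives
$$g=\nabla\phi_u(u)+G^{\mathsf T}\nabla\phi_y(y). \tag{3}$$

The standard design is the gradient flow $\dot u=-\eta g$ [2, 3]. The plant restricts the gain $\eta$, so the rate is at best of order $1/\kappa$. Without a plant, momentum improves this to $\kappa^{-1/2}$ per iteration [4]. With a plant, Nesterov's differential equation can be unstable [3]. Bianchin, Poveda and Dall'Anese [1] stabilized it by resets, and proved exponential convergence for (1) under an average dwell-time condition. Their comparison with the gradient flow is made under time-scale separation. This leaves three questions open. How much acceleration is possible when time is measured on the plant's own scale? How does the answer depend on the dwell time? Is hybrid control needed, or would a better differential equation do?

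Later work does not settle these questions. Time-scale separation can be removed by structural assumptions [5] or by a dynamic model of the plant [6]. Algorithms that operate through known fixed or switched dynamics can be synthesized numerically [7, 8]. For a one-step gradient delay, the best tuning of Nesterov's method has a rate of order $\kappa^{-2/3}$ on quadratics [9]. That limit concerns a two-parameter family, and [9] shows that a third parameter restores $\kappa^{-1/2}$. Periodic and reset controllers are known to improve on the gain margin [10] and the overshoot [11] attainable by LTI feedback.

This paper answers the three questions. Its main result is a limit on the rate of all smooth time-invariant controllers, together with linear controllers that attain it. We are not aware of an earlier lower bound that ties acceleration to dwell time, or of an earlier polynomial separation in $\kappa$ between hybrid and LTI feedback optimization.

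## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean and induced norms, $y_+$ for the componentwise positive part, $*$ for convolution on $[0,\infty)$, and $\hat v$ for the Laplace transform of $v$. The symbol $\lesssim$ hides a constant that depends only on the parameter $M\ge1$ below. In Section 4.1 the hidden constants are absolute.

### 2.1 Switched Plants and Costs

Switching signals are piecewise constant. A signal has *average dwell time* $\tau$ if, for some $N_0$, it switches at most $N_0+(t-s)/\tau$ times in each interval $(s,t]$ [12]. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A_\sigma x$.

**Assumption 1.** There are matrices $X,W$ with $A_iX+B_i=0$ and $A_iW+E_i=0$ for every mode $i$. We set $G=CX$ and $H=CW+D$.

**Assumption 2.** We have $|C|,|X|\le M$. Moreover, $|e^{A_it}|\le Me^{-t}$ and $|\Phi(t,s)|\le Me^{-(t-s)}$ for all modes $i$ and all $t\ge s\ge0$.

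**Assumption 3.** We have $|G|\le1$. The functions $\phi_u,\phi_y$ are convex, and their gradients have Lipschitz constants with $\ell_u+\ell_y\le1$. The function $f$ is $\mu$-strongly convex, and $\kappa:=1/\mu$.

Assumption 1 is the common-equilibrium condition of [1]. Assumption 2 says that the open-loop plant is stable along $\sigma$, and takes its time constant as the unit of time. The normalizations in Assumption 3 fix the units of the output and the cost.

An *instance* consists of a plant, a switching signal and costs that satisfy these assumptions, together with $x(0)$ and a constant $\omega$. It is *square* if $G=I$ and $\phi_u=0$. (An invertible $G$ becomes $I$ after a change of input coordinates.) We denote the optimal equilibrium by $(x^*,u^*,y^*)$ and set
$$R_0:=|x(0)-x^*|+|u^*|+|y^*|.$$

### 2.2 Problem Statement

A *smooth time-invariant controller* is a system
$$\dot\xi=F_1(\xi,g,y),\qquad u=F_2(\xi,g,y),\qquad \xi(0)=0, \tag{4}$$
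of any finite order, where $F_1,F_2$ are continuously differentiable and vanish at the origin. The last condition says that the controller starts at rest, so it contains no free-running clock. The class includes all proper LTI controllers with zero initial state, with arbitrary coupling between channels. There is no algebraic loop on square instances.

A *design* assigns a controller to each $G$, and may use $\kappa$, $\tau$ and $M$. It has *rate* $\rho>0$ on a class of instances if
$$|x(t)-x^*|+|u(t)-u^*|\le Ke^{-\rho t}R_0,\qquad t\ge0, \tag{5}$$
for every instance of the class. The constant $K\ge1$ may depend arbitrarily on $\kappa,\tau,N_0$ and $M$, but not on the dimensions or otherwise on the instance.

**Problem 1.** Find the best rate of smooth time-invariant designs as a function of $\kappa$ and $\tau$, and decide whether hybrid designs can exceed it.

**Remark 1.** Constant disturbances are a special case of time-varying ones. A limit on $\rho$ therefore also limits the transient term of any dimension-free exponential tracking estimate.

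## 3 Main Results

The answer to Problem 1 is governed by
$$\rho_\star(\kappa,\tau):=\min\{\kappa^{-1/2},\ \tau^{1/3}\kappa^{-2/3}\}.$$

### 3.1 A Limit for All Smooth Time-Invariant Controllers

**Theorem 3.1.** There are absolute constants $M_0,c_0$ such that the following holds for $M\ge M_0$, $\kappa\ge16$ and $\tau\ge1$. If a smooth time-invariant design has rate $\rho$ on the square instances with average dwell time $\tau$, then
$$\rho\le c_0\,\rho_\star(\kappa,\tau).$$
It suffices that (5) hold on either one of the following subclasses:

1. plants with $|A_i|\le4$ and $A_i+A_i^{\mathsf T}\preceq-2I$ in every mode, whose switching instants are equally spaced and at least $\tau$ apart;
2. plants with at most two modes, with $N_0=2$.

The plants in the first subclass are stable under arbitrary switching, so the limit does not come from a loss of open-loop stability. The costs in the proof are quadratics and quadratics with a one-sided penalty, as used for soft constraints.

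The mechanism can be described informally. A switch can turn the current velocity of the plant into a short output pulse of comparable size. If a unit pulse enters the penalized region, the gradient receives an impulse of one sign. A linear regulator must return the integral of the gradient to zero. It can only do so on the unpenalized side, where the curvature is $1/\kappa$. It therefore makes an excursion of area about $\kappa$ within a time $1/\rho$, at a velocity about $\kappa\rho^2$. About $1/(\rho\tau)$ such excursions run at once in orthogonal directions, and they feed the next pulse. The squared gain of this loop is $\kappa^2\rho^3/\tau$, and it must stay bounded.

### 3.2 Linear Controllers That Attain the Limit

For a constant $\varepsilon>0$, set
$$\beta=\max\{1,(\kappa/\tau^2)^{1/3}\},\qquad \eta=\varepsilon/\beta,\qquad a=\sqrt{\eta\mu}=\sqrt\varepsilon\,\rho_\star(\kappa,\tau). \tag{6}$$
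Consider the momentum dynamics, started at zero,
$$\dot p=q-\eta g,\qquad \dot q=-2aq-\eta g,\qquad r=p+\beta q. \tag{7}$$

**Theorem 3.2.** There is $\varepsilon>0$, depending only on $M$, such that the following hold for all $\kappa\ge1$.

(a) Take $\tau=1$ in (6). The controller (7) with $u=r$ has rate $\sqrt\varepsilon\,\kappa^{-2/3}/64$ on the class of all instances. No dwell-time condition is needed beyond Assumption 2.

(b) Let $\tau\ge1$ and $\gamma=1/(12M^3)$. The controller (7) with
$$u=r+z,\qquad \dot z=-\gamma(y-r),\qquad z(0)=0, \tag{8}$$
has rate $\sqrt\varepsilon\,\rho_\star(\kappa,\tau)/64$ on the square instances with average dwell time $\tau$.

The look-ahead time $\beta$ trades speed for tolerance of plant transients. The inner loop (8) removes the lag caused by motion at constant velocity, except shortly after a switch.

**Remark 2.** Gradients taken at shifted points, and the trade-off between acceleration and error accumulation, were studied by Devolder, Glineur and Nesterov [13, 14]. System (7) is a continuous-time relative of their intermediate methods. Flows with an extrapolated gradient appear in [15], and extrapolation is used against delays in [9]. Here the error is created by the controller's own motion, and this determines the choice (6).

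### 3.3 A Hybrid Controller That Exceeds the Limit

Let $\alpha=\kappa^{-1/2}$. The controller has states $u,p$ and a timer $\vartheta\in[0,\Delta]$, all initially zero. During flows, $\dot\vartheta=1$ and $\dot u=\dot p=0$. When $\vartheta=\Delta$, it samples $g$ and jumps according to
$$\vartheta^+=0,\qquad p^+=u-g,\qquad u^+=p^++\tfrac{1-\alpha}{1+\alpha}(p^+-p). \tag{9}$$
This is Nesterov's method with the familiar device of waiting for the plant to settle [16]. We include its short analysis to establish the separation.

**Theorem 3.3.** There is $\Delta_0\ge1$, depending only on $M$, such that (9) with $\Delta=\Delta_0+\ln\kappa$ has rate $1/(4\Delta\sqrt\kappa)$ on the class of all instances.

The three theorems give the following answer to Problem 1.

**Corollary 3.4.** Fix $M\ge M_0$, and let $\kappa\ge16$ and $\tau\ge1$.

1. On square instances with average dwell time $\tau$, the supremal rate of smooth time-invariant designs is $\Theta(\rho_\star(\kappa,\tau))$, uniformly in $\kappa$ and $\tau$. It is of order $\kappa^{-1/2}$ if and only if $\tau=\Omega(\sqrt\kappa)$.
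2. On all instances with a fixed average dwell time, however large, the supremal rate of these designs is $\Theta(\kappa^{-2/3})$.
3. On both classes, the rate of the hybrid design is at least a constant times $\kappa^{1/6}/(\tau^{1/3}\ln\kappa)$ times that of any smooth time-invariant design.

## 4 Proofs

Auxiliary symbols are local to each subsection.

### 4.1 Proof of Theorem 3.1

Steps 1–3 reduce an arbitrary design to two scalar convolution kernels. Steps 4 and 5 use switching to bound from above the velocity caused by a pulse. Step 6 bounds it from below.

We replace $\rho$ by $\min\{\rho,1\}$. Step 2 shows that this number is less than one, so nothing is lost.

**Step 1: Linearization.** Given a square instance, replace $\phi_y$ by $\epsilon^2\phi_y(\cdot/\epsilon)$ and $(x(0),\omega)$ by $\epsilon(x(0),\omega)$. The new instance lies in the same subclass. Dividing all signals by $\epsilon$ shows that the controller $F_i(\epsilon\,\cdot)/\epsilon$ satisfies (5) on the original instance, with the same $K$.

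As $\epsilon\to0$, these maps converge to the linearizations of $F_i$, uniformly on bounded sets. The limiting closed loop is globally Lipschitz, so the solutions converge on bounded time intervals. Hence we may assume that the controller is linear in every dimension $m$.

**Step 2: Unswitched test instances.** Consider the following system, with $x_i\in\mathbb R^m$ and zero initial state:
$$\dot x_1=-2x_1+2u,\quad \dot x_2=-2x_2+x_1,\quad \dot x_3=-2x_3+x_2,\quad v=8x_3-2x_2. \tag{10}$$
Its transfer function is $P(s)=4(2-s)/(s+2)^3$, so $P(0)=1$ and $P(2)=0$. Its equilibrium is $(u,u/2,u/4)$, and
$$\dot v=-2x_1+12x_2-16x_3. \tag{11}$$

Every plant below has output $y=v+d$ for some signal $d$. Write $g=\mu y+w$. Since the controller is linear and starts at zero, there are matrix kernels $T_m,S_m$, depending only on the controller, such that
$$v=-\kappa\,T_m*w-S_m*d. \tag{12}$$

First take $d=0$ and $\phi_y=\frac\mu2|y-b|^2$. Then $w=-\mu b$ and $\dot v(t)=T_m(t)b$. Next take $d=\omega=-b$ and $\phi_y=\frac\mu2|y|^2$. Then $\dot v(t)=S_m(t)b$. In both cases (5) gives $|u-b|\le4K|b|e^{-\rho t}$. Since $P$ has relative degree two, $v-b$, $\dot v$ and $\ddot v$ obey the same bound up to an absolute factor. Also $\hat v(2)=P(2)\hat u(2)=0$. Therefore
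$$|T_m(t)|+|\dot T_m(t)|\lesssim Ke^{-\rho t},\qquad \hat T_m(0)=I,\qquad \hat T_m(2)=0, \tag{13}$$
and likewise for $S_m$.

We next use the classical gain-margin argument [17], which was applied to optimization algorithms in [18]. Take $d=0$, $|b|=1$, $0<\lambda\le1-\mu$, and
$$\phi_y=\tfrac\mu2|y-b|^2+\tfrac\lambda2\langle b,y-b\rangle^2.$$
With $y_b=\langle b,y\rangle$ and $t_b=b^{\mathsf T}\hat T_mb$, equation (12) gives
$$(1+\kappa\lambda t_b)\,s\hat y_b=(1+\kappa\lambda)\,t_b.$$
Both $s\hat y_b$ and $t_b$ are analytic on $\operatorname{Re}s>-\rho$. Hence $1+\kappa\lambda t_b$ has no zero there, because a zero would force $t_b=0$. Varying $\lambda$ shows that $1+(\kappa-1)t_b$ omits $(-\infty,0]$.

The principal square root $Z$ of this function has positive real part, with $Z(2)=1$ and $Z(0)=\sqrt\kappa$. Schwarz's lemma gives $|(Z-1)/(Z+1)|\le\varsigma$, where $\varsigma:=|s-2|/|s+2+2\rho|$. Thus
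$$|Z(s)|\le\frac{1+\varsigma}{1-\varsigma}\le\frac4{1-\varsigma^2}=\frac{|s+2+2\rho|^2}{(2+\rho)(\operatorname{Re}s+\rho)}.$$
At $s=0$ the first inequality reads $\sqrt\kappa\le(2+\rho)/\rho$. Since $t_b=(Z^2-1)/(\kappa-1)$, we obtain
$$\rho\le\frac3{\sqrt\kappa},\qquad |t_b(s)|\lesssim\frac{(1+|s|)^4}{\kappa(\operatorname{Re}s)^2}\quad\text{for }\operatorname{Re}s>0. \tag{14}$$

**Step 3: Scalar kernels.** By (13) and the Arzelà–Ascoli theorem, $\operatorname{tr}T_m/m$ and $\operatorname{tr}S_m/m$ converge along a subsequence, locally uniformly and in $L^1$. Denote the limits by $T$ and $S$. Averaging (14) over an orthonormal basis, and using (13), gives
$$\hat T(0)=1,\qquad \hat T(2)=\hat S(2)=0,\qquad |\hat T(s)|\lesssim\frac{(1+|s|)^4}{\kappa(\operatorname{Re}s)^2}\quad(\operatorname{Re}s>0). \tag{15}$$

Fix $n$, and let $U\in\mathbb R^{m\times n}$ be a uniformly random matrix with orthonormal columns. For any fixed matrix $Q$, the diagonal entries of $U^{\mathsf T}QU$ have mean $\operatorname{tr}Q/m$ and variance at most $2|Q|^2/m$. The other entries have mean square at most $|Q|^2/(m-1)$. Apply this to $T_m(t)$ and $S_m(t)$, and integrate in $t$ using (13). We obtain deterministic choices $U=U_m$ for which, along the subsequence,
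$$U^{\mathsf T}T_mU\to T I_n,\qquad U^{\mathsf T}S_mU\to S I_n\qquad\text{in }L^1(0,\infty). \tag{16}$$

From now on $\lambda\in\{0,1-\mu\}$, $\omega=0$, and
$$\phi_y(y)=\tfrac\mu2|y|^2+\tfrac\lambda2|(U^{\mathsf T}y)_+|^2.$$
This cost satisfies Assumption 3 and is minimized at zero. If $d=Ue$, then (12) yields
$$U^{\mathsf T}v=-\kappa\lambda\,(U^{\mathsf T}T_mU)*(U^{\mathsf T}v+e)_+-(U^{\mathsf T}S_mU)*e. \tag{17}$$

Define the pulse $\psi(t)=te^{-2t}$, and extend all signals by zero to $t<0$. Let $v_\lambda$ solve the scalar Volterra equation
$$v_\lambda=-\kappa\lambda\,T*(v_\lambda+\psi)_+-S*\psi. \tag{18}$$
The kernels are bounded and the nonlinearity is Lipschitz, so there is a unique continuous solution. If $\psi$ is replaced by $h\psi(\cdot-t_0)$ with $h\ge0$, the solution is $hv_\lambda(\cdot-t_0)$.

Define the filtered velocity
$$J_\lambda:=\tfrac{d}{dt}(e^{-2\cdot}*v_\lambda).$$
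For $\theta\in[2\tau,4\tau]$ and $i\ge1$, set
$$\gamma_i:=\tfrac1{40}\big(J_\lambda(i\theta)-e^{-2\theta}J_\lambda((i-1)\theta)\big).$$
When $v_\lambda$ is continuously differentiable, as Steps 4 and 5 will show it is, this equals $\frac1{40}\int_{(i-1)\theta}^{i\theta}e^{-2(i\theta-t)}\dot v_\lambda\,dt$.

We claim that, for both values of $\lambda$ and all such $\theta$,
$$|v_\lambda(t)|\lesssim Ke^{-\rho t},\qquad \sum_{i\ge1}e^{2\rho i\theta}\gamma_i^2\le2. \tag{19}$$
Step 4 proves this for subclass 1, and Step 5 for subclass 2. Both feed the energy of a response back into the loop, in the spirit of necessity proofs for time-varying small-gain conditions [19].

**Step 4: Equally spaced switching.** Define nonnegative numbers $h_k$ by
$$h_0=1,\qquad h_k^2=\sum_{j<k}\gamma_{k-j}^2h_j^2. \tag{20}$$
Fix $N$ and let $n=N+1$. For $1\le k\le N$, let $\alpha_k\in\mathbb R^n$ have entries $\gamma_{k-j}h_j/h_k$ for $0\le j<k$, and zeros elsewhere. If $h_k=0$, take $\alpha_k=0$. Then $|\alpha_k|\le1$.

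Append scalar states $z_k,e_k$, $0\le k\le N$, to (10), and let $y=v+Ue$. In mode $j\in\{0,\dots,N\}$, set
$$\dot z_k=-2z_k+\mathbf 1_{\{k=j+1\}}\tfrac1{40}\langle\alpha_k,U^{\mathsf T}\dot v\rangle,\qquad \dot e_k=-2e_k+\mathbf 1_{\{k\le j\}}z_k,$$
where $\dot v$ stands for the expression (11).

The new states vanish at equilibrium. Hence Assumption 1 holds with $G=I$, $|X|\le2$ and $|C|\le9$. The symmetric part of $A_j+2I$ has norm at most $1/\sqrt2+\sqrt{404}/80<1$, and $|A_j|\le4$. So the plant satisfies Assumption 2 and belongs to subclass 1.

Use mode $j$ on $[j\theta,(j+1)\theta)$, and remain in mode $N$ afterwards. Start with $z_0=1$ and all other states zero, so that $R_0=1$. Then
$$e_k(t)=z_k(k\theta)\,\psi(t-k\theta),\qquad z_k(k\theta)=\frac1{40}\int_{(k-1)\theta}^{k\theta}e^{-2(k\theta-t)}\langle\alpha_k,U^{\mathsf T}\dot v\rangle\,dt\quad(k\ge1). \tag{21}$$

By (5), $|v|+|\dot v|+|\ddot v|\lesssim Ke^{-\rho t}$, uniformly in $m$ and $N$. Along a further subsequence in $m$, $U^{\mathsf T}v$ and its derivative therefore converge locally uniformly. By (16) and (17), each coordinate of the limit solves (18) with its own pulse.

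Coordinate $0$ of the limit is $v_\lambda$, which proves the first part of (19). Suppose that coordinate $j$ equals $h_jv_\lambda(\cdot-j\theta)$ for every $j<k$. Then (21) gives
$$z_k(k\theta)\to\sum_{j<k}(\alpha_k)_j\,h_j\gamma_{k-j}=h_k\ge0.$$
So coordinate $k$ equals $h_kv_\lambda(\cdot-k\theta)$, and by induction this holds for all $k\le N$. Formula (21) also gives $h_k\lesssim Ke^{-\rho k\theta}$. Since $N$ is arbitrary, this bound holds for all $k$.

For $0<\varpi<e^{2\rho\theta}$, the sum $\Sigma=\sum_kh_k^2\varpi^k$ is thus finite. By (20), $\Sigma=1+\Sigma\sum_i\gamma_i^2\varpi^i$, so $\sum_i\gamma_i^2\varpi^i<1$. Letting $\varpi\uparrow e^{2\rho\theta}$ proves (19).

**Step 5: Two modes.** Here the duration of a brief visit to the second mode selects the directions of the next pulses.

Fix $N$, and identify $\mathbb R^n$ with $(\mathbb R^3)^{\otimes N}$. Its coordinates are indexed by words in $\{0,1,2\}^N$. Let $\Omega_k$ generate the unit-speed plane rotation of the $k$th factor for which $\Theta_k:=e^{\pi\Omega_k/2}$ maps $(1,0,0)$ to $(0,1,-1)/\sqrt2$. These skew-symmetric matrices commute. Let $\Omega$ be a linear combination of them with rationally independent coefficients. By Kronecker's theorem, for each $m$ there are $\delta_k\ge1$ with $|e^{\delta_k\Omega}-\Theta_k|\le1/m$. Choose $\Lambda$ so large that $\max_k\delta_k/\sqrt\Lambda\le1/m$.

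Append $z_1,z_2,z_3,e\in\mathbb R^n$ to (10), with $y=v+Ue$. For $\sigma\in\{0,1\}$, set
$$\begin{aligned}
\dot z_1&=-2z_1+\tfrac1{40}U^{\mathsf T}\dot v-\sigma\Lambda z_1,\\
\dot z_2&=-2z_2+\sigma(\Lambda z_1+\sqrt\Lambda\,\Omega z_2)-(1-\sigma)\Lambda z_2,\\
\dot z_3&=-2z_3+(1-\sigma)\Lambda z_2,\qquad \dot e=-2e+z_3.
\end{aligned}$$
Assumption 1 holds as before. In both modes, $\zeta=|z_1|+|z_2|+|z_3|$ satisfies $\dot\zeta\le-2\zeta+|\dot v|/40$ almost everywhere. The plant is thus a cascade of five stages, each with decay rate $2$, with bounded couplings. So Assumption 2 holds with an absolute constant, for every switching signal.

Start with $z_3$ equal to the basis vector of the zero word, and all other states zero. Take $\sigma=1$ exactly on the intervals $[k\theta,k\theta+\delta_k/\sqrt\Lambda)$, $1\le k\le N$. Since $\theta\ge2\tau$, this signal has average dwell time $\tau$ with $N_0=2$ for large $m$.

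By (5), $\dot v$ is uniformly bounded. Variation of constants then shows that, at the end of the $k$th interval,
$$z_1=o(1),\qquad z_2=e^{\delta_k\Omega}\int_0^{\delta_k/\sqrt\Lambda}\Lambda e^{-\Lambda t}e^{-\sqrt\Lambda\Omega t}\,dt\;z_1(k\theta)+o(1)=\Theta_kz_1(k\theta)+o(1)$$
as $m\to\infty$. Afterwards $z_2$ is transferred to $z_3$ at the exponential rate $\Lambda$.

Pass to the limit as in Step 4. In the limit, at time $k\theta$ the state $z_3$ jumps by $\Theta_kz_1(k\theta^-)$, and $z_1$ is reset to zero. Each coordinate of the limit of $U^{\mathsf T}v$ solves (18) with $\psi$ replaced by the corresponding coordinate of $e$.

By induction, only words that vanish in positions $k,\dots,N$ are excited before time $k\theta$. The matrix $\Theta_k$ maps the basis vector of such a word to $1/\sqrt2$ times the difference of two unused basis vectors. Different words give disjoint pairs. Hence each coordinate receives at most one pulse, and positive pulses carry exactly half of the squared amplitude injected at time $k\theta$.

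Denote this half by $h_k^2$. Keeping only the coordinates of $z_1$ whose pulses were positive, we get
$$h_0=1,\qquad h_k^2=\tfrac12|z_1(k\theta^-)|^2\ge\tfrac12\sum_{j<k}\gamma_{k-j}^2h_j^2,\qquad h_k\lesssim Ke^{-\rho k\theta}.$$
The sequence defined by equality in this recursion is no larger, and it does not depend on $N$. The last paragraph of Step 4 applies to it, with $\gamma_i^2/2$ in place of $\gamma_i^2$. The zero word carries $v_\lambda$. This proves (19) for subclass 2.

**Step 6: The integral constraint.** We have $J_\lambda(i\theta)=40\sum_{l\le i}e^{-2\theta(i-l)}\gamma_l$. By (19) and Young's convolution inequality,
$$\sum_{i\ge1}e^{2\rho i\theta}J_\lambda(i\theta)^2\lesssim1.$$
Integrate over $\theta\in[2\tau,4\tau]$, and substitute $t=i\theta$ in the $i$th term. For $t\ge2\tau$, the sum of $1/i$ over the integers in $[t/(4\tau),t/(2\tau)]$ is at least $1/2$. Therefore
$$\int_{2\tau}^\infty e^{2\rho t}J_\lambda(t)^2\,dt\lesssim\tau,\qquad\lambda\in\{0,1-\mu\}. \tag{22}$$
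The constant $K$ does not appear in this estimate.

Now let $\lambda=1-\mu$ and $w=\lambda(v_\lambda+\psi)_+$. This function is nonnegative, and it is integrable by (19). By (15) and (18), $\hat v_\lambda(2)=0$. Hence
$$\hat w(0)\ge\hat w(2)\ge\lambda\big(\hat v_\lambda(2)+\hat\psi(2)\big)=\lambda/16\ge1/32. \tag{23}$$

Set $\Gamma=e^{-2\cdot}*(v_0-v_\lambda)$. Then $\Gamma$ decays exponentially, and $\dot\Gamma=J_0-J_\lambda$. Subtracting the two equations (18) gives
$$\hat\Gamma(s)=\frac{\kappa\hat T(s)\hat w(s)}{s+2},\qquad \int_0^\infty\Gamma\,dt=\frac\kappa2\hat w(0).$$

We show that little of this area lies near the origin. Fix a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals one on $[0,2]$. Let $\tilde\chi$ be the Fourier transform of $\chi(t)e^t$. On the line $\operatorname{Re}s=1/\tau$, (15) and $w\ge0$ give $|\hat\Gamma(s)|\lesssim\tau^2(1+|s|)^4\hat w(0)$. Parseval's identity, applied to $\chi(t/\tau)e^{t/\tau}$ and $e^{-t/\tau}\Gamma(t)$, yields
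$$\Big|\int_0^\infty\chi(t/\tau)\Gamma\,dt\Big|\lesssim\tau^2\hat w(0)\int_{\mathbb R}|\tilde\chi(\nu)|(2+|\nu|)^4\,d\nu.$$
The left side is thus at most $c_1\tau^2\hat w(0)$, with $c_1$ absolute.

If $c_1\tau^2>\kappa/4$, then $\kappa^{-1/2}\lesssim\rho_\star$, and (14) proves the theorem. Otherwise, (23) gives
$$\int_0^\infty(1-\chi(t/\tau))\,\Gamma\,dt\ge\frac\kappa{128}.$$
The primitive of $1-\chi(t/\tau)$ that starts at zero vanishes on $[0,2\tau]$ and is at most $t$. Integration by parts, the Cauchy–Schwarz inequality and (22) give
$$\frac\kappa{128}\le\int_{2\tau}^\infty t\,|J_0-J_\lambda|\,dt\lesssim\Big(\int_0^\infty t^2e^{-2\rho t}dt\Big)^{1/2}\tau^{1/2}\lesssim\rho^{-3/2}\tau^{1/2}.$$
Hence $\rho\lesssim\tau^{1/3}\kappa^{-2/3}$. Together with (14), this proves the theorem. ∎

### 4.2 Proof of Theorem 3.2

We treat the two cases together.

- In case (a), let $e=y-Gr-H\omega$ and $r^*=u^*$. Set $\tau=1$ and $N_0=0$ in the estimates.
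- In case (b), let $e=y-r$ and $r^*=y^*$. Let $f$ denote $\phi_y$ in this proof.

Write $f^*=f(r^*)$. For $\varepsilon\le2^{-10}$, the choice (6) gives
$$a\le a\beta\le\sqrt\varepsilon\le\tfrac1{32},\qquad \eta\beta=\varepsilon,\qquad \frac\eta{\beta\tau}\le\sqrt\varepsilon\,a. \tag{24}$$

**Step 1: A dissipation inequality.** Let $d=g-\nabla f(p)$. We first show that
$$\langle d,r-p\rangle\ge\tfrac12|d|^2-\tfrac12|e|^2,\qquad \langle g,r-r^*\rangle\ge f(r)-f^*-\tfrac12|e|^2. \tag{25}$$
We give the calculation for case (a). Case (b) is the same calculation with $\phi_u=0$, $G=I$ and $H\omega$ omitted.

Write $d=d_u+G^{\mathsf T}d_y$, where $d_u=\nabla\phi_u(r)-\nabla\phi_u(p)$ and $d_y=\nabla\phi_y(y)-\nabla\phi_y(Gp+H\omega)$. Let $Q=|d_u|^2/\ell_u+|d_y|^2/\ell_y$, with $0/0=0$. Cocoercivity of the gradients gives
$$\langle d,r-p\rangle\ge Q-\langle d_y,e\rangle\ge\tfrac12Q-\tfrac12|e|^2.$$
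Since $|d|^2\le(\ell_u+\ell_y)Q\le Q$, the first inequality follows. Convexity and smoothness of $\phi_y$ give
$$\langle\nabla\phi_y(y),y-e-y^*\rangle\ge\phi_y(y-e)-\phi_y(y^*)-\tfrac12|e|^2.$$
Adding the convexity inequality for $\phi_u$ gives the second.

With $\tilde p=p-r^*$, define
$$V=f(p)-f^*+\frac1{2\eta}\big(|q+a\tilde p|^2+a^2|\tilde p|^2\big).$$
Strong convexity and $a^2=\eta\mu$ imply
$$|q|^2\le4\eta V,\qquad |q+2a\tilde p|^2\le4\eta V,\qquad V\le4\big(f(p)-f^*+|q|^2/\eta\big). \tag{26}$$
Along (7),
$$\dot V=-\langle d,q\rangle-a\langle\tilde p,g\rangle-\frac a\eta|q|^2-\eta\langle\nabla f(p),g\rangle-a\langle q+2a\tilde p,g\rangle.$$

Use $\tilde p=r-r^*-\beta q$, the second inequality in (25), and $f(r)\ge f(p)+\beta\langle\nabla f(p),q\rangle$. This gives
$$-a\langle\tilde p,g\rangle\le-a(f(p)-f^*)+a\beta\langle d,q\rangle+\tfrac a2|e|^2.$$
Now apply the first inequality in (25), with $r-p=\beta q$, and then (26). The first three terms of $\dot V$ sum to at most
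$$-\frac a4V-\frac{|d|^2}{4\beta}+\frac{|e|^2}{2\beta}.$$
The fourth term is at most $-\frac\eta2|g|^2+\frac\eta2|d|^2$. The fifth is at most $\frac\eta4|g|^2+4a^2V$. By (24),
$$\dot V\le-\frac a8V-\frac\eta4|g|^2+\frac{|e|^2}{2\beta}. \tag{27}$$

**Step 2: The plant error.** The state $\tilde x=x-Xu-W\omega$ satisfies
$$\dot{\tilde x}=A_\sigma\tilde x-X\dot u,\qquad y=Gu+H\omega+C\tilde x.$$
In case (a), let $\zeta=\tilde x$. In case (b), let $\zeta=(\tilde x,\tilde z)$ with $\tilde z=z+H\omega$, so that
$$e=C\tilde x+\tilde z,\qquad \dot{\tilde x}=A_\sigma\tilde x+\gamma Xe-X\dot r,\qquad \dot{\tilde z}=-\gamma e.$$
In both cases the dynamics have the form $\dot\zeta=\mathcal A_\sigma\zeta-\mathcal X\dot r$, $e=\mathcal C\zeta$, with $|\mathcal X|,|\mathcal C|\lesssim1$ and $|\zeta(0)|\lesssim R_0$.

The transition matrix $\Psi$ of $\mathcal A_\sigma$ satisfies
$$|\Psi(t,s)|\lesssim e^{-\gamma(t-s)/2}. \tag{28}$$
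This is immediate in case (a). In case (b), take $\dot r=0$. Let $m_1$ and $m_2$ be the suprema over $t'\in[s,t]$ of $e^{\gamma(t'-s)/2}|\tilde x(t')|$ and $e^{\gamma(t'-s)/2}|\tilde z(t')|$. Variation of constants gives
$$m_2\le|\tilde z(s)|+2Mm_1,\qquad m_1\le M|\tilde x(s)|+2\gamma M^2(m_2+Mm_1).$$
Since $6\gamma M^3=1/2$, (28) follows. The same argument applies to each constant mode.

Let $\Xi(t)=\int_0^t\mathcal C\Psi(t,s)\mathcal X\,ds$. We claim that
$$\int_0^t|\Xi|^2\,ds\lesssim1+N_0+t/\tau. \tag{29}$$
In case (a), $\Xi$ is bounded, which suffices. In case (b), consider a free solution in a constant mode $i$ that starts in the range of $\mathcal X$. It has $\tilde z(0)=\tilde z(\infty)=0$, and hence $\int_0^\infty e\,dt=0$. Thus $\int_0^\infty\mathcal Ce^{\mathcal A_it}\mathcal X\,dt=0$.

Let $t'$ be the last switching time before $t$, or $0$ if there is none, and let $i$ be the current mode. Then
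$$\Xi(t)=\int_0^{t'}\mathcal C\Psi(t,s)\mathcal X\,ds-\int_{t-t'}^\infty\mathcal Ce^{\mathcal A_is}\mathcal X\,ds,\qquad |\Xi(t)|\lesssim e^{-\gamma(t-t')/2}.$$
Summing over the intervals between switches gives (29).

Set $\nu=\beta(\eta|g|+a|q|)$. By (7), both $|\dot r-q|$ and $|\dot q|$ are at most $2\nu$. In the variation-of-constants formula for $e(t)$, write
$$\dot r(s)=q(t)+(\dot r-q)(s)-\int_s^t\dot q.$$
Using (28) and exchanging the order of integration gives
$$|e(t)|\lesssim e^{-\gamma t/2}R_0+\int_0^te^{-\gamma(t-s)/2}\nu(s)\,ds+|\Xi(t)||q(t)|. \tag{30}$$

**Step 3: Closing the loop.** Decrease $\varepsilon$ so that $a\le\gamma$. By (24) and (26), $\nu^2/\beta\le2\varepsilon\eta|g|^2+8\varepsilon a^2V$. Young's convolution inequality, applied to (30), yields
$$\frac1\beta\int_0^te^{as/16}|e|^2ds\lesssim R_0^2+\varepsilon\int_0^te^{as/16}\big(aV+\eta|g|^2\big)ds+\frac\eta\beta\int_0^t|\Xi|^2e^{as/16}V\,ds.$$
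Define
$$\mathcal E(t)=e^{at/16}V(t)+\int_0^te^{as/16}\Big(\frac a{32}V+\frac\eta8|g|^2\Big)ds.$$
Multiply (27) by $e^{at/16}$ and integrate. For small $\varepsilon$, half of the dissipation absorbs the middle term in the bound on $e$. Since $V(0)\le2R_0^2$, we obtain
$$\mathcal E(t)\lesssim R_0^2+\frac\eta\beta\int_0^t|\Xi|^2\mathcal E\,ds.$$
Gronwall's inequality, (29) and (24) give $\mathcal E(t)\le K'R_0^2e^{c\sqrt\varepsilon at}$. Here $c$ depends only on $M$, and $K'$ only on $M$ and $N_0$. Choose $\varepsilon$ so that $c\sqrt\varepsilon\le1/32$.

Up to factors allowed in $K$, we have $|r-r^*|^2\le V$ and $|\dot r|^2\le aV+\eta|g|^2$. By (28) and the Cauchy–Schwarz inequality,
$$|\zeta(t)|^2\lesssim e^{-at/16}\Big(R_0^2+\int_0^te^{as/16}|\dot r|^2ds\Big).$$
Hence $|r-r^*|$ and $|\zeta|$ are at most a constant times $e^{-at/64}R_0$. Finally, $u-u^*$ equals $r-r^*$ in case (a) and $r-r^*+\tilde z$ in case (b), while $x-x^*=\tilde x+X(u-u^*)$. This proves (5) with $\rho=a/64$. ∎

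### 4.3 Proof of Theorem 3.3

Let $v=((1+\alpha)u-p)/\alpha$ and $V=f(p)-f(u^*)+\frac\mu2|v-u^*|^2$. The jump (9) reads
$$p^+=u-g,\qquad v^+=(1-\alpha)v+\alpha u-g/\alpha.$$
If $g=\nabla f(u)$, then $V^+\le(1-\alpha)V$. This standard estimate [4] follows by adding
$$\begin{aligned}
f(p^+)&\le(1-\alpha)\big[f(p)+\langle g,u-p\rangle\big]+\alpha\big[f(u^*)+\langle g,u-u^*\rangle-\tfrac\mu2|u-u^*|^2\big]-\tfrac12|g|^2,\\
\tfrac\mu2|v^+-u^*|^2&\le(1-\alpha)\tfrac\mu2|v-u^*|^2+\alpha\tfrac\mu2|u-u^*|^2-\alpha\langle g,(1-\alpha)v+\alpha u-u^*\rangle+\tfrac12|g|^2,
\end{aligned}$$
since the inner products cancel.

The function $\sqrt{f-f(u^*)}$ is $1/\sqrt2$-Lipschitz. An error in $g$ therefore changes $\sqrt{V^+}$ by at most the norm of that error. With $\tilde x$ as in Section 4.2, this norm is at most $M|\tilde x|$.

Let $s_j$ and $u_j$ be the values of $\sqrt V$ and $u$ after $j$ jumps. Let $n_j$ be the value of $|\tilde x|$ just before the next jump. Then
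$$s_{j+1}\le(1-\alpha/2)s_j+Mn_j,\qquad n_{j+1}\le Me^{-\Delta}\big(n_j+M|u_{j+1}-u_j|\big).$$
Since $u$ is a convex combination of $p$ and $v$, we have $|u_j-u^*|\le\sqrt{2\kappa}\,s_j$. Thus $w_j=s_j+2Mn_j$ satisfies
$$w_{j+1}\le\big(1-\alpha/2+c\sqrt\kappa\,e^{-\Delta}\big)w_j,$$
where $c\ge1$ depends only on $M$. For $\Delta_0=\ln(4c)$, the factor is at most $1-\alpha/4$. Also $w_0\lesssim R_0$, and Assumption 2 bounds $\tilde x$ between jumps. This gives (5) with $\rho=\alpha/(4\Delta)$. ∎

## 5 Illustrative Example

To compare with the gradient flow, take the scalar plant (10) with $y=v$ and $\phi_y=\frac\lambda2(y-1)^2$. Under $\dot u=-\eta g$, the characteristic polynomial is
$$s(s+2)^3+4\eta\lambda(2-s).$$
Stability for $\lambda=1$ requires $0<\eta<2$. For such $\eta$ and $\lambda=\mu\le1/16$, the polynomial changes sign on $[-4\mu,0]$. No tuning therefore has a rate above $4/\kappa$.

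The table collects the rates on square instances.

| Design | $\tau$ fixed | $1\le\tau\le\sqrt\kappa$ | $\tau\ge\sqrt\kappa$ |
|---|---|---|---|
| Gradient flow | $O(\kappa^{-1})$ | $O(\kappa^{-1})$ | $O(\kappa^{-1})$ |
| Best smooth time-invariant | $\Theta(\kappa^{-2/3})$ | $\Theta(\tau^{1/3}\kappa^{-2/3})$ | $\Theta(\kappa^{-1/2})$ |
| Hybrid controller (9) | $\Omega(\kappa^{-1/2}/\ln\kappa)$ | $\Omega(\kappa^{-1/2}/\ln\kappa)$ | $\Omega(\kappa^{-1/2}/\ln\kappa)$ |

## 6 Conclusions

Switching limits acceleration even when it poses no threat to the stability of the plant. At every fixed dwell time, the optimal rate of smooth time-invariant feedback is of order $\kappa^{-2/3}$, and a linear controller with two states per input attains it. Within this class, Nesterov's rate requires a dwell time at least of order $\sqrt\kappa$. A controller with a timer avoids this requirement at the cost of a logarithm.

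Two questions remain open. The matching dependence on $\tau$ is proved for square instances, while for general instances the bounds match only at fixed $\tau$. The lower bound uses arbitrarily large dimension, and either many modes or two stiff ones. We do not know the optimal rate in fixed dimension, or when the number of modes and the norms $|A_i|$ are both bounded.

## References

[1] G. Bianchin, J. I. Poveda, E. Dall'Anese, Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows, *Automatica* 146 (2022) 110579; arXiv:2008.03903.

[2] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler, Stability of dynamic feedback optimization with applications to power systems, *Allerton Conference*, 2018.

[3] A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler, Timescale separation in autonomous optimization, *IEEE Trans. Automat. Control* 66 (2021).

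[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[5] M. Bianchi, F. Dörfler, A stability condition for online feedback optimization without timescale separation, *European J. Control* (2025) 101308.

[6] N. Yousefi, J. W. Simpson-Porco, Removing time-scale separation in feedback-based optimization via estimators, arXiv:2511.03903.

[7] C. Scherer, C. Ebenbauer, Convex synthesis of accelerated gradient algorithms, *SIAM J. Control Optim.* 59 (2021).

[8] J. Miller, C. Scherer, F. Jakob, A. Iannelli, Analysis and synthesis of switched optimization algorithms, arXiv:2510.21490.

[9] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa, DREAM: Delay-resistant acceleration with momentum, arXiv:2610.37444.

[10] P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985).

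[11] O. Beker, C. V. Hollot, Y. Chait, Plant with integrator: an example of reset control overcoming limitations of linear feedback, *IEEE Trans. Automat. Control* 46 (2001).

[12] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, *IEEE Conf. Decision and Control*, 1999.

[13] O. Devolder, F. Glineur, Y. Nesterov, First-order methods with inexact oracle: the strongly convex case, CORE Discussion Paper 2013/16.

[14] O. Devolder, F. Glineur, Y. Nesterov, Intermediate gradient methods for smooth convex problems with inexact oracle, CORE Discussion Paper 2013/17.

[15] M. Muehlebach, M. I. Jordan, A dynamical systems perspective on Nesterov acceleration, *Int. Conf. Machine Learning*, 2019.

[16] A. R. Teel, D. Popović, Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming, *American Control Conference*, 2001.

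[17] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, *Int. J. Control* 32 (1980).

[18] V. Ugrinovskii, I. R. Petersen, I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, *Automatica* 155 (2023).
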